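# The Spherical Harmonic Spectrum of the Sliced-Wasserstein Integrand between Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sliced-Wasserstein (SW) distance between two point clouds is an integral over the sphere of a function with kinks. These kinks limit what spherical harmonics can achieve as control variates. We ask how rough the integrand is when the clouds are samples of size $m$. For the quadratic cost and samples from Gaussian location mixtures, the sampling noise of order $m^{-1/2}$ turns out to be smooth in the direction. Up to a rapidly decaying term, the residual left by the harmonics of degree at most $2L$ has exact order $(\log m)^{1/4}m^{-1}L^{-3/2}$. The best linear quadrature rule with $n\ge m^\delta$ directions has error of exact order $(\log m)^{1/4}m^{-1}n^{-1/2-3/(2(d-1))}$. Larger samples therefore need fewer directions. For isotropic Gaussians, the residual is determined up to absolute constants in every dimension, and the limiting covariance across directions is a dilogarithm.

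## 1 Introduction

The SW distance (Rabin et al., 2012) compares two probability measures on $\mathbb R^d$ by averaging a one-dimensional transport cost over all directions. In applications, the measures are usually built from $m$ observations, and the average is replaced by a quadrature with $n$ directions. Leluc et al. (2024) reduce the quadrature error by regressing the integrand on the even spherical harmonics of degree at most $2L$. Their estimate, called SHCV, has error of order $n^{-1/2}\sigma_L$, where $\sigma_L$ is the norm of the regression residual. They derive $\sigma_L=O(1/L)$ from the Lipschitz property, and point out that the integrand of discrete measures is not continuously differentiable.

Their experiments show little trace of this obstacle. In dimension five, SHCV divides the Monte Carlo mean squared error by about 540, both for Gaussian measures and for samples of 1000 points from them (their Tables 1 and 3). This raises the question studied here: *how much roughness does sampling create, and how does it depend on $m$?*

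The sampled integrand has of the order of $m^2$ kinks. It generally differs from its population version by a term of order $m^{-1/2}$. We show that its rough part is much smaller than this term, of order $(\log m)^{1/4}/m$, and that no linear quadrature rule can avoid it.

**Related methods.** Other rules for the SW integral use quasi-Monte Carlo points, orthogonal frames or repulsive point processes; see Sisouk et al. (2025) and Petrovic et al. (2026). Petrovic et al. (2026) and Clément and Steinerberger (2026) express the variance of randomly rotated frames and designs through the harmonic spectrum of the integrand. The latter authors suggest studying how the data determine this spectrum, and discuss two standard Gaussian samples as a typical case. Theorem 3 describes the spectrum in that case.

The closest work is Douzal et al. (2026). They prove regularity of the *population* integrand for a Sobolev class of densities and treat the sampling error as noise. A variant of SHCV then reaches the statistical accuracy $m^{-1/2}$. We study the regularity of the noise itself, for a different class of measures, and obtain matching upper and lower bounds below the accuracy $1/m$.

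Several ingredients are borrowed. Linearizing an empirical transport cost with population potentials is standard (del Barrio and Loubes, 2019). The weights $1/j$ behind our dilogarithm appear in the one-dimensional limit laws of de Wet and Venter (1972) and del Barrio et al. (1999). Functions invisible from finitely many directions are classical in tomography (Logan, 1975). Feng and Mordant (2026) also test a matching cost against degenerate statistics.

**Contributions.**

- We determine the residual variance of the sampled integrand jointly in $m$ and $L$, including its logarithmic factor. This improves the SHCV guarantee in both parameters.
- We determine the optimal average-case error of linear quadrature rules.
- For isotropic Gaussians, we give bounds that are uniform in the dimension. For two large standard Gaussian samples in high dimension, the harmonics of degree $2j$ carry the fraction $6/(\pi j)^2$ of the expected Monte Carlo variance.

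**Outline.** Sections 2 and 3 describe the model and the quadrature rules. Section 4 splits the integrand into two parts. Section 5 states the main results and Section 6 concludes. All proofs are in Appendix A.

**Notation.** Throughout, $d\ge2$ and $m\ge3$. The uniform distribution on $\mathbb S^{d-1}$ is $\mathrm U$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi(s)=\Phi(-|s|)$. The orthonormal Hermite polynomials are $h_j$. For a function $G$ of a standard Gaussian vector, $V_k(G)$ is the squared norm of its Hermite component of total degree $k$. We write $\|\cdot\|_p$ for norms of random variables and $\|\cdot\|_F$ for the Frobenius norm. The positive constants $c,C$ may change from line to line. They may depend on $d,\mu,\nu$ unless stated otherwise, but never on $m,n,L$. The relation $x\asymp y$ means $cy\le x\le Cy$.

## 2 Sliced-Wasserstein Distance between Samples

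Let $X_1,\dots,X_m\sim\mu$ and $Y_1,\dots,Y_m\sim\nu$ be independent, with empirical measures $\mu_m,\nu_m$. Write $x_{(k)}(\theta)$ and $y_{(k)}(\theta)$ for the sorted values of $\langle\theta,X_i\rangle$ and $\langle\theta,Y_i\rangle$. Then
$$
\mathrm{SW}_2^2(\mu_m,\nu_m)=\int f_m\,d\mathrm U,\qquad f_m(\theta)=\frac1m\sum_{k=1}^m\big(x_{(k)}(\theta)-y_{(k)}(\theta)\big)^2 .
$$

**Definition 1** (Gaussian location mixtures). The class $\mathcal G$ consists of the laws of $A^{1/2}(\zeta+\xi)$, where $A$ is positive definite, $\xi\sim\mathcal N(0,I_d)$, and $\zeta$ is independent of $\xi$ and takes finitely many values.

This class contains all nondegenerate Gaussians and all finite point clouds blurred by Gaussian noise. It is dense for the 2-Wasserstein distance. We assume $\mu,\nu\in\mathcal G$, with no relation between their parameters. Objects attached to $\nu$ carry a tilde.

## 3 Control Variates and Linear Rules

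Let $\sigma_L(f)$ be the distance in $L_2(\mathrm U)$ from $f$ to the polynomials of degree at most $2L$. Since $f_m$ is even, $\sigma_L^2(f_m)$ is the residual variance of SHCV, and $\sigma_0^2(f_m)$ is that of plain Monte Carlo. On the sphere, the even polynomials of degree at most $2L$ form a space of dimension
$$N_L=\binom{2L+d-1}{d-1}\asymp L^{d-1}.$$
The estimate $\mathrm{SHCV}_{n,L}$ is the integral of the least-squares fit of $f_m$ in this space, based on $n$ independent uniform directions.

**Definition 2** (Linear rules). A linear rule is an estimate $w_0+\sum_{i=1}^nw_if_m(\theta_i)$ whose nodes and real weights are independent of the samples. They may be random and may depend on $\mu,\nu,m$. The optimal error $e_{m,n}$ is defined by
$$
e_{m,n}^2=\inf\ \mathbb E\Big|w_0+\sum_{i=1}^nw_if_m(\theta_i)-\mathrm{SW}_2^2(\mu_m,\nu_m)\Big|^2 ,
$$
where the infimum is over linear rules and the expectation is over both the rule and the samples.

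Monte Carlo, SHCV, quasi-Monte Carlo, orthogonal frames, spherical designs and determinantal quadratures are all linear rules.

## 4 Smooth and Rough Parts of the Integrand

Let $q_\theta$ and $\tilde q_\theta$ be the increasing maps that send $\mathcal N(0,1)$ to the projections of $\mu$ and $\nu$ on $\theta$. Define the normal scores by
$$\langle\theta,X_i\rangle=q_\theta(z_i(\theta)),\qquad \langle\theta,Y_i\rangle=\tilde q_\theta(\tilde z_i(\theta)).$$
For each $\theta$, the vector $(z(\theta),\tilde z(\theta))$ is standard Gaussian in $\mathbb R^{2m}$. Lemma 2 shows that both maps satisfy, uniformly in $\theta$,
$$
c\le q'(s)\le C,\qquad |q''(s)|\le C(1+|s|). \tag{1}
$$

Given two such maps, set $\psi(s)=\int_0^sq'\tilde q$ and $\tilde\psi=q\tilde q-\psi$. The duality gap of these potentials is
$$
\begin{aligned}
G(z,\tilde z)&=\sum_i\psi(z_i)+\sum_i\tilde\psi(\tilde z_i)-\sum_kq(z_{(k)})\tilde q(\tilde z_{(k)})\\
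&=\sum_k\int_{\tilde z_{(k)}}^{z_{(k)}}\int_{\tilde z_{(k)}}^{s}q'(s)\tilde q'(s')\,ds'\,ds .
\end{aligned}\tag{2}
$$
When both maps are the identity, $2G$ equals $D=\sum_k(z_{(k)}-\tilde z_{(k)})^2$. Expanding the square in $f_m$ gives
$$
f_m(\theta)=g_m(\theta)+\frac2m\,G_\theta\big(z(\theta),\tilde z(\theta)\big), \tag{3}
$$
$$
g_m(\theta)=\frac1m\sum_i\Big\{(q_\theta^2-2\psi_\theta)(z_i(\theta))+(\tilde q_\theta^2-2\tilde\psi_\theta)(\tilde z_i(\theta))\Big\}.
$$
The function $g_m$ involves no sorting and is smooth. All kinks belong to the gap, and our main estimate bounds its Hermite spectrum. Put
$$\vartheta(\kappa)=\min\{\kappa,\sqrt{\kappa\log m}\}.$$

**Proposition 1** (Hermite spectrum of the gap). *If $q$ and $\tilde q$ satisfy (1), then for every real $\kappa\ge2$,*
$$
\sum_{k\ge2}\min(k,\kappa)^2\,V_k(G)\le C\vartheta(\kappa)+C\log^2m .
$$
*The constant depends only on those in (1). The last term can be omitted when $q$ and $\tilde q$ are affine.*

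## 5 Theoretical Analysis

### 5.1 Residual Variance

**Theorem 1** (Spectrum of the sampled integrand). *Let $\mu,\nu\in\mathcal G$. For all $m\ge3$, $L\ge1$ and $r>0$,*
$$
c\,\frac{\min\{L,\sqrt{\log m}\}}{m^2L^3}\ \le\ \mathbb E\,\sigma_L^2(f_m)\ \le\ C\,\frac{\sqrt{\log m}}{m^2L^3}+C_rL^{-r}.
$$
*If $\mu$ and $\nu$ are Gaussian, $C_rL^{-r}$ can be replaced by $Ce^{-cL}$.*

The two bounds match when $L\ge m^\delta$, for any fixed $\delta>0$. For Gaussians they match as soon as $L\ge C\log m$.

**Corollary 1** (Convergence rate of SHCV). *Let $n\to\infty$ with $L=o(n^{1/(2(d-1))})$, and let $m=m_n\ge3$ be arbitrary. For every $r>0$,*
$$
\mathrm{SHCV}_{n,L}-\mathrm{SW}_2^2(\mu_m,\nu_m)=O_{\mathbb P}\Big(n^{-1/2}\Big\{\frac{(\log m)^{1/4}}{mL^{3/2}}+L^{-r}\Big\}\Big).
$$

Under the same condition on $L$, the bound of Leluc et al. (2024) for general measures has $L^{-1}$ in place of the braces.

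**Remark 1** (Other mixtures). The proofs of all upper bounds use only that $\zeta$ and $\tilde\zeta$ are bounded. They thus cover the Gaussian smoothing of any compactly supported measure.

### 5.2 Optimal Integration Error

**Theorem 2** (Optimal linear rule). *Let $\mu,\nu\in\mathcal G$ and $\delta>0$. For $n\ge m^\delta$, with constants that also depend on $\delta$,*
$$
e_{m,n}\asymp\frac{(\log m)^{1/4}}{m}\;n^{-\frac12-\frac3{2(d-1)}} .
$$
*For Gaussian measures this holds for all $n\ge C(\log m)^{d-1}$. The rate is attained by a two-stage rule with spherical harmonics as control variates.*

**Remark 2** (Number of directions). Accuracy $1/m$ takes $m^{o(1)}$ directions, and $O((\log m)^{d-1})$ for Gaussians. Plain Monte Carlo needs order $m^2$ whenever the population integrand is not constant. For an accuracy $\varepsilon\le m^{-1-\delta}$, the number of directions that linear rules need is
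$$
n\asymp\Big(\frac{(\log m)^{1/4}}{m\varepsilon}\Big)^{2(d-1)/(d+2)},
$$
which decreases with $m$.

### 5.3 Isotropic Gaussians in Every Dimension

For two isotropic Gaussians the population integrand is quadratic, so SHCV is exact (Leluc et al., 2024, Corollary 1). The next result measures how far sampling moves it from exactness.

**Theorem 3** (Dimension-free spectrum).

*(i) Let $\mu=\mathcal N(a,\alpha^2I_d)$, $\nu=\mathcal N(\tilde a,\tilde\alpha^2I_d)$ and $\kappa=2L(2L+d-2)/(d-1)$. For all $m\ge3$, $d\ge2$ and $L\ge1$, with absolute constants,*
$$
\mathbb E\,\sigma_L^2(f_m)\asymp\frac{\alpha^2\tilde\alpha^2}{m^2}\min\Big\{\frac1\kappa,\frac{\sqrt{\log m}}{\kappa^{3/2}}\Big\}.
$$

*(ii) Let $\mu=\nu=\mathcal N(0,I_d)$. As $m\to\infty$, uniformly in $d,\theta,\theta'$,*
$$
m^2\,\mathrm{Cov}\big(f_m(\theta),f_m(\theta')\big)\longrightarrow8\sum_{j\ge1}\frac{\langle\theta,\theta'\rangle^{2j}}{j^2}.
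$$
*For fixed $L$, as $m$ and $d$ tend to infinity at any relative speed,*
$$
\frac{\mathbb E\,\sigma_L^2(f_m)}{\mathbb E\,\sigma_0^2(f_m)}\longrightarrow1-\frac6{\pi^2}\sum_{j=1}^L\frac1{j^2}.
$$

In this last regime, the quadratic control variates remove about 61% of the variance. Adding all those of degree four brings the total to 76%.

## 6 Conclusion

For samples from Gaussian location mixtures, the SW integrand is smooth up to a term of size $1/m$, apart from logarithms. The spectrum of this term sets the error of SHCV and of the best linear rule. We have treated only the quadratic cost and equal sample sizes. The logarithmic factor comes from the Gaussian tails, and other tails may give other factors. We do not know whether nonlinear or adaptive rules can improve on Theorem 2 when $n$ is small compared with $m$.

## References

- Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.* 261.
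- Clément, F. and Steinerberger, S. (2026). Fast approximation of sliced Wasserstein distances. arXiv:2612.11511.
- Dai, F. and Xu, Y. (2013). *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer.
- del Barrio, E., Cuesta-Albertos, J. A., Matrán, C. and Rodríguez-Rodríguez, J. M. (1999). Tests of goodness of fit based on the $L_2$-Wasserstein distance. *Ann. Statist.* 27.
- del Barrio, E. and Loubes, J.-M. (2019). Central limit theorems for empirical transportation cost in general dimension. *Ann. Probab.* 47.
- de Wet, T. and Venter, J. H. (1972). Asymptotic distributions of certain test criteria of normality. *South African Statist. J.* 6.
- Dolbeault, M. and Cohen, A. (2022). Optimal pointwise sampling for $L^2$ approximation. *J. Complexity* 68.
- Douzal, A., Dieuleveut, A. and Scornet, E. (2026). Computationally efficient minimax estimation of sliced Wasserstein distances. arXiv:2612.26989.
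- Feng, S. and Mordant, G. (2026). Fluctuations of the quadratic matching cost on the flat torus: dimensions two, three and four. arXiv:2609.26597.
- Ghosh, J. K. (1971). A new proof of the Bahadur representation of quantiles and an application. *Ann. Math. Statist.* 42.
- Leluc, R., Dieuleveut, A., Portier, F., Segers, J. and Zhuman, A. (2024). Sliced-Wasserstein estimation with spherical harmonics as control variates. *ICML*.
- Logan, B. F. (1975). The uncertainty principle in reconstructing functions from projections. *Duke Math. J.* 42.
- Petrovic, V., Bardenet, R. and Desolneux, A. (2026). Repulsive Monte Carlo on the sphere for the sliced Wasserstein distance. *TMLR*.
- Portier, F. and Segers, J. (2019). Monte Carlo integration with a growing number of control variates. *J. Appl. Probab.* 56.
- Rabin, J., Peyré, G., Delon, J. and Bernot, M. (2012). Wasserstein barycenter and its application to texture mixing. *SSVM*.
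- Sisouk, K., Delon, J. and Tierny, J. (2025). A user's guide to sampling strategies for sliced optimal transport. arXiv:2502.02275.

## A Mathematical Proofs

Sections A.1 and A.2 prove Proposition 1. Sections A.3 and A.4 transfer it to the sphere. Section A.5 proves the lower bound, and Sections A.6 and A.7 complete the proofs.

We use Mills' estimate $\phi(s)\asymp(1+|s|)\bar\Phi(s)$ freely. By Bobkov and Ledoux (2019), the expected squared 2-Wasserstein distance between $\mathcal N(0,1)$ and its empirical measure on $m$ points is at most $C(\log\log m)/m$. Since $\sqrt D$ is a $\sqrt2$-Lipschitz function of $(z,\tilde z)$, Gaussian concentration gives
$$
\|D\|_p\le C_p\log\log m,\qquad 1\le p<\infty. \tag{4}
$$

### A.1 Spacings

In Sections A.1 and A.2, $(z,\tilde z)$ is standard Gaussian and constants depend only on those in (1). Set
$$
U_k=\Phi(\tilde z_{(k)}),\qquad S_k=U_{k+1}-U_k,\qquad \Delta_k=\tilde q(\tilde z_{(k+1)})-\tilde q(\tilde z_{(k)}),
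$$
$$
\beta=\min\{1,m\phi\},\qquad \omega=\min\{1,(m\bar\Phi)^{-1/2}\},\qquad B=\{s:m\bar\Phi(s)\ge1\}.
$$
A *rank at $s$* is a random $K\in\{1,\dots,m-1\}$, independent of $\tilde z$, that can be coupled with $N\sim\mathrm{Bin}(m,\Phi(s))$ so that $|K-N|\le2$.

**Lemma 1** (Spacing at a random rank). *If $K$ is a rank at $s$, then*
$$
\text{(a)}\ \ \|\Delta_K\|_4\le\frac{C\beta(s)}{m\phi(s)},\qquad
\text{(b)}\ \ \Big\|\Delta_K-S_K\frac{\mathbf 1_B(s)\tilde q'(s)}{\phi(s)}\Big\|_2\le\frac{C\omega(s)\beta(s)}{m\phi(s)} .
$$
*(c) For each $C_0$ there is $c>0$ such that $\mathbb E\Delta_K\ge c/(m\phi(s))$ whenever $|s|\le\sqrt{\log m}+C_0$.*

*Proof.* (a) The function $J=\phi\circ\Phi^{-1}$ is concave and vanishes at $0$ and $1$. Hence $J(v)/J(x)\le v/x+(1-v)/(1-x)$ for $v,x\in(0,1)$. Integrating over $x\in[U_k,U_{k+1}]$ gives
$$
\Delta_k\le\frac C{J(v)}\Big\{v\log\frac{U_{k+1}}{U_k}+(1-v)\log\frac{1-U_k}{1-U_{k+1}}\Big\}.
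$$
The two logarithms are exponential variables with means $1/k$ and $1/(m-k)$. The choice $v=k/m$ gives $\|\Delta_k\|_4\le C$ for all $k$.

Now take $v=\Phi(s)$. We have $K\ge(N+1)/4$ and $\mathbb E(N+1)^{-4}\le24/(mv)^4$, so $\|v/K\|_4\le C/m$. Likewise $\|(1-v)/(m-K)\|_4\le C/m$. Thus $\|\Delta_K\|_4\le C/(m\phi(s))$.

(b) For $s\notin B$ this is (a). For $s\in B$, put
$$E=\max\{|U_K-v|,|U_{K+1}-v|\}/\bar\Phi(s).$$
If $v\le1/2$, the beta and binomial moment bounds $\|U_k-k/(m+1)\|_4\le C\sqrt k/m$ and $\|K-mv\|_4\le C\sqrt{mv}$ give $\|E\|_4\le C\omega(s)$. The case $v>1/2$ is symmetric.

The spacing $\Delta_K$ is the integral of $(\tilde q'\circ\Phi^{-1})/J$ over $[U_K,U_{K+1}]$. By (1), the logarithmic derivative of this function is bounded in absolute value by $C/\min(x,1-x)$. On $\{E\le1/2\}$, the difference in (b) is therefore at most $CES_K/\phi(s)$ in absolute value. On $\{E>1/2\}$, it is at most $2E\{\Delta_K+CS_K/\phi(s)\}$. Conclude by the Cauchy–Schwarz inequality, (a), and $\|S_K\|_4\le C/m$.

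(c) On the stated range, $\omega(s)\to0$ uniformly as $m\to\infty$. For large $m$, the claim follows from (b) and $\mathbb ES_K=1/(m+1)$. For bounded $m$, both $\min_k\mathbb E\Delta_k$ and $\phi(s)$ are bounded below. ∎

### A.2 Proof of Proposition 1

Put $\rho=1-1/\kappa$. It suffices to prove
$$
\sum_{k\ge2}k(k-1)\rho^{k-2}V_k(G)\le C\vartheta(\kappa)+C\log^2m, \tag{5}
$$
without the last term in the affine case. Indeed, $\rho^{k-2}\ge1/4$ for $k\le\kappa$, so (5) bounds $\sum_{2\le k\le\kappa}k^2V_k$. For the block $2^j\kappa<k\le2^{j+1}\kappa$, apply this bound at $2^{j+1}\kappa$. Since $\vartheta(2^{j+1}\kappa)\le2^{j+1}\vartheta(\kappa)$, the blocks form a convergent geometric series.

**Step 1: freezing coordinates.** Let $p(s,s')$ be the standard bivariate normal density with correlation $\rho$. For a signed measure $\lambda$ on $\mathbb R$ of polynomial growth, Mehler's formula gives
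$$
\mathcal E(\lambda):=\iint p(s,s')\,\lambda(ds)\lambda(ds')=\sum_{j\ge0}\rho^j\Big(\int h_j\phi\,d\lambda\Big)^2 .
$$
The exchange of sum and integral is justified by $|h_j|\sqrt\phi\le C$. On $\mathbb R^2$, define $\mathcal E$ in the same way with the kernel $p\otimes p$. In both cases $\mathcal E^{1/2}$ is a seminorm.

For two of the $2m$ coordinates $i,j$, possibly equal, let $\lambda_{ij}$ be the distributional derivative $\partial_i\partial_jG$ with all other coordinates frozen. In terms of the Hermite coefficients $\hat G_{\mathbf k}$, the left side of (5) is
$$\sum_{i,j}\sum_{\mathbf k}k_i(k_j-\mathbf 1_{i=j})\,\rho^{|\mathbf k|-2}\,\hat G_{\mathbf k}^2 .$$
Drop the powers of $\rho$ that belong to frozen coordinates. Gaussian integration by parts and Parseval's identity then bound this sum by $\sum_{i,j}\mathbb E\,\mathcal E(\lambda_{ij})$.

Up to symmetry there are three kinds of pairs. All three derivatives follow from
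$$
\partial_{z_1}G=q'(z_1)\{\tilde q(z_1)-\tilde q(T(z_1))\},\qquad T(s)=\tilde z_{(1+\#\{i\ge2:\,z_i<s\})}. \tag{6}
$$

**Step 2: kernel bounds.** Let $\mathcal K(s,s')=p(s,s')/\sqrt{\phi(s)\phi(s')}$. Its explicit form gives
$$
\iint\mathcal K^2=\frac1{1-\rho^2}\le\kappa,\qquad
\mathcal K(s,s')\le\sqrt\kappa\,\exp\Big\{-\frac{\kappa(s-s')^2}{16}-\frac{s^2+s'^2}{8\kappa}\Big\}.
$$
We claim that
$$
\iint\beta(s)\beta(s')\mathcal K^2+\int\beta(s)^2\mathcal K(s,s)\,ds+m\iint\omega(s)\omega(s')\,p\ \le\ C\vartheta(\kappa). \tag{7}
$$
By symmetry of the kernel, the first two terms are at most $C\sqrt\kappa\int\beta^2e^{-s^2/(4\kappa)}ds$. This is at most $C\vartheta(\kappa)$, because $\beta\le1$ and $\int\beta^2\le C\sqrt{\log m}$.

The third term is at most $m\int\omega^2\phi\le C\log m$. Since $m\omega^2\phi\le C(1+|s|)$, it is also at most $C\iint(1+|s|)\mathcal K\le C\kappa$. Finally, $\min(\kappa,\log m)\le\vartheta(\kappa)$.

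**Step 3: the pair $(z_1,\tilde z_1)$.** The points $z_2,\dots,z_m$ cut the line into intervals $I_1,\dots,I_m$. Define $\tilde I_k$ likewise. By (6), the mixed derivative is a bounded function supported on $\bigcup_kI_k\times\tilde I_k$. By independence, all pairs of this kind together contribute at most $C\|\Gamma\|_F^2$, where
$$\Gamma_{kl}=m\,\mathbb E\iint_{I_k\times I_l}p .$$

Let $\gamma=\mathcal N(0,1)$. Then $\mathbb E\gamma(I_k)=1/m$ and $\mathbb E\gamma(I_k)^2\le2/m^2$. The Cauchy–Schwarz inequality gives $\Gamma_{kl}^2\le2\,\mathbb E\iint_{I_k\times I_l}\mathcal K^2$. Hence $\|\Gamma\|_F^2\le2\kappa$.

The matrix $\Gamma$ is also positive semidefinite and doubly stochastic, so $\|\Gamma\|_F^2\le\operatorname{Tr}\Gamma$. Moreover,
$$\iint_{I_k\times I_k}p\le\gamma(I_k)\min\{1,\sqrt\kappa\,|I_k|\}.$$
Let $I(s)$ be the interval containing $s$. Then $\|\gamma(I(s))\|_2\le C/m$, and $I(s)$ is bounded with probability at most $m\bar\Phi(s)$. Therefore
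$$
\begin{aligned}
\operatorname{Tr}\Gamma&\le2+m\sqrt\kappa\int\mathbb E\big[\gamma(I(s))\mathbf 1\{I(s)\text{ bounded}\}\big]\,ds\\
&\le2+C\sqrt\kappa\int\min\{1,m\bar\Phi\}^{1/2}\le C\sqrt{\kappa\log m}.
\end{aligned}
$$
These pairs thus contribute at most $C\vartheta(\kappa)$.

**Step 4: the pair $(z_1,z_2)$.** When $z_2$ increases past $z_1$, the rank of $z_1$ drops by one. The mixed derivative is therefore the measure
$$
q'(s)\,\Delta_{K(s)}\,ds\quad\text{on the diagonal }\{(s,s)\},\qquad K(s)=1+\#\{i\ge3:z_i<s\}. \tag{8}
$$
Here $K(s)$ is a rank at $s$. By Lemma 1(a) and (7), all pairs of this kind contribute at most
$$
Cm^2\iint\mathbb E[\Delta_{K(s)}\Delta_{K(s')}]\,p^2\le C\iint\beta(s)\beta(s')\mathcal K^2\le C\vartheta(\kappa).
$$

**Step 5: the pair $(z_1,z_1)$.** There are $2m$ pairs of this kind, and here a cancellation is needed. Let $K_j$ be the rank of $z_j$ among $z_2,\dots,z_m$. By (6), the second derivative is
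$$
q''\,(\tilde q-\tilde q\circ T)\,ds+q'\tilde q'\,ds-\sum_{j\ge2}q'(z_j)\Delta_{K_j}\delta_{z_j}.
$$
Put $\bar\lambda=q'\tilde q'\mathbf 1_B\,ds$ and $\eta_j=\Delta_{K_j}-S_{K_j}(\mathbf 1_B\tilde q'/\phi)(z_j)$. The second derivative is the sum of
$$
\lambda_1=q''(\tilde q-\tilde q\circ T)\,ds,\qquad\lambda_2=q'\tilde q'\mathbf 1_{B^c}\,ds,
$$
$$
\lambda_3=-\sum_{j\ge2}q'(z_j)\eta_j\delta_{z_j},\qquad\lambda_4=\bar\lambda-\sum_{j\ge2}S_{K_j}\frac{q'\tilde q'\mathbf 1_B}{\phi}(z_j)\,\delta_{z_j}.
$$

The measure $\lambda_1$ vanishes if $q$ is affine. In general, $\mathcal E(g\,ds)\le\int g^2\phi$. With (4), this gives
$$m\,\mathbb E\mathcal E(\lambda_1)\le C\,\mathbb E\big[(1+\max_i|z_i|)^2D\big]\le C\log^2m.$$

Since $\omega=1$ outside $B$, (7) gives $m\mathcal E(\lambda_2)\le C\vartheta(\kappa)$.

Conditionally on $z_j=s$ and on any one other $z_l$, the variable $K_j$ is a rank at $s$. Expand $\mathcal E(\lambda_3)$ into diagonal and off-diagonal terms, and apply Lemma 1(b) conditionally. This yields
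$$
m\,\mathbb E\mathcal E(\lambda_3)\le C\int\beta^2\mathcal K(s,s)\,ds+Cm\iint\omega(s)\omega(s')\,p\le C\vartheta(\kappa).
$$

Finally, the $K_j$ are distinct and independent of the spacings, and
$$\mathbb ES_k=\frac1{m+1},\qquad \mathbb ES_kS_l=\frac{1+\mathbf 1_{k=l}}{(m+1)(m+2)}.$$
Hence
$$
\mathbb E\mathcal E(\lambda_4)\le\Big\{1-2\frac{m-1}{m+1}+\frac{(m-1)(m-2)}{(m+1)(m+2)}\Big\}\mathcal E(\bar\lambda)+\frac Cm\int_B\mathcal K(s,s)\,ds .
$$
The factor in braces is $O(1/m)$, while $\mathcal E(\bar\lambda)\le C$ and $\beta\ge c$ on $B$. By (7), $m\,\mathbb E\mathcal E(\lambda_4)\le C\vartheta(\kappa)$. This proves (5). ∎

### A.3 Dependence on the Direction

Write $X_i=A^{1/2}(\zeta_i+\xi_i)$, $\alpha(\theta)=|A^{1/2}\theta|$ and $u(\theta)=A^{1/2}\theta/\alpha(\theta)$. The map $u$ is a diffeomorphism of the sphere. For $u\in\mathbb R^d$ with $|u|\le2$, define
$$F(u,s)=\mathbb E\,\Phi(s-\langle u,\zeta\rangle),\qquad Z=\Phi^{-1}\circ F,$$
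and let $Q(u,\cdot)$ be the inverse of $Z(u,\cdot)$. With $u=u(\theta)$, we then have $q_\theta=\alpha(\theta)Q(u,\cdot)$ and $z_i(\theta)=Z(u,\langle u,\zeta_i+\xi_i\rangle)$.

**Lemma 2** (Normal scores). *We have $|Z(u,s)-s|\le C$ and $\partial_sZ\asymp1$. Every partial derivative of order $k\ge1$ of $Z$ or $Q$ at $(u,s)$ is bounded by $C_k(1+|s|)^{k-1}$. In particular, (1) holds.*

*Proof.* The first claim follows from $\Phi(s-C)\le F\le\Phi(s+C)$.

Let $H=\phi/(1-\Phi)$. Then $\partial_sZ=\{\partial_sF/(1-F)\}/H(Z)$, and the numerator is a weighted mean of the values $H(s-\langle u,\zeta\rangle)$. Since $H(y)\asymp1+|y|$ on $[-C,\infty)$, we get $\partial_sZ\asymp1$ when $Z\ge0$. The case $Z<0$ is symmetric. Thus $\partial_sF\asymp\phi(Z)$.

Differentiating under the expectation bounds each derivative of $F$ of order $k$ by $C_k(1+|s|)^{k-1}\partial_sF$. Also, $|(\Phi^{-1})^{(k)}(F)|\le C_k(1+|Z|)^{k-1}\phi(Z)^{-k}$. The chain rule gives the bounds for $Z$. Those for $Q$ follow by induction, on differentiating $Z(u,Q(u,s))=s$. ∎

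The next lemma shows that Hermite degree $k$ corresponds to angular frequency at most of order $\sqrt k$, whatever the number of points.

**Lemma 3** (Bernstein inequality). *Let $z_i(t)$ be finitely many independent $C^2$ processes, with $z_i(t)\sim\mathcal N(0,1)$ for all $t$. Suppose that $\sup_t(|z_i|+|\dot z_i|+|\ddot z_i|)$ has all moments, and that at each time*
$$\mathbb E[\dot z_i^4\mid z_i]\le C_0,\qquad \mathbb E[\ddot z_i^2\mid z_i]\le C_0(1+z_i^2).$$
*Then, for every polynomial $P$ and for $r=1,2$,*
$$
\mathbb E\Big|\frac{d^r}{dt^r}P(z(t))\Big|^2\le C\sum_kk^rV_k(P),
$$
*where $C$ depends only on $C_0$.*

*Proof.* The law of $z_i(t)$ is constant, so $\mathbb E[g(z_i)\dot z_i]=0$ for every polynomial $g$. The terms of $\sum_i\dot z_i\partial_iP$ are therefore orthogonal, which gives the case $r=1$.

Put $\mathcal D_i=\dot z_i^2\partial_i^2+\ddot z_i\partial_i$. The second derivative of $P(z(t))$ is
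$$2\sum_{i<j}\dot z_i\dot z_j\,\partial_i\partial_jP+\sum_i\mathcal D_iP .$$
The terms of the first sum are again orthogonal. Its mean square is thus at most $C\sum_{i\ne j}\mathbb E(\partial_i\partial_jP)^2$.

For univariate polynomials $g,\tilde g$, differentiating $\mathbb E[g'(z_i)\tilde g(z_i)\dot z_i]=0$ in $t$ gives $\mathbb E[(\mathcal D_ig)\tilde g]=-\mathbb E[g'\tilde g'\dot z_i^2]$. Apply this first in coordinate $i$ and then in coordinate $j\ne i$:
$$
\mathbb E[\mathcal D_iP\,\mathcal D_jP]=\mathbb E[\dot z_i^2\dot z_j^2(\partial_i\partial_jP)^2]\le C\,\mathbb E(\partial_i\partial_jP)^2 .
$$
The Gaussian inequality $\mathbb E[z^2g^2]\le2\mathbb Eg^2+4\mathbb Eg'^2$ gives
$$\mathbb E(\mathcal D_iP)^2\le C\,\mathbb E\big[(\partial_i^2P)^2+(\partial_iP)^2\big].$$
It remains to use $\sum_i\mathbb E(\partial_iP)^2=\sum_kkV_k$ and $\sum_{i,j}\mathbb E(\partial_i\partial_jP)^2=\sum_kk(k-1)V_k$. ∎

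Lemma 3 applies to the $2m$ normal scores along any great circle run at unit speed. To see this, let $\xi_i^\perp$ be the component of $\xi_i$ orthogonal to $u$. It is independent of $z_i$. Since $\dot u\perp u$, Lemma 2 gives
$$|\dot z_i|\le C(1+|\xi_i^\perp|),\qquad|\ddot z_i|\le C(1+|z_i|)(1+|\xi_i^\perp|)^2 .$$

### A.4 Proof of the Upper Bound in Theorem 1

Let $\Delta_{\mathbb S}$ be the spherical Laplacian. For smooth $g$ and integer $r\ge1$,
$$\sigma_L^2(g)\le(2L)^{-4r}\int|\Delta_{\mathbb S}^rg|^2\,d\mathrm U. \tag{9}$$

**The smooth part.** By Lemma 2, every derivative in $\theta$ of the $i$-th summand of $g_m$ is bounded by a polynomial in $|\xi_i|+|\tilde\xi_i|$. So (9) gives $\mathbb E\sigma_L^2(g_m)\le C_rL^{-r}$ for all $r$.

For Gaussian measures, $q_\theta$ and $\tilde q_\theta$ are affine with slopes $\alpha(\theta)$ and $\tilde\alpha(\theta)$. Direct substitution gives
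$$g_m=P_0+(\tilde\alpha/\alpha)P_1+(\alpha/\tilde\alpha)P_2, \tag{10}$$
where the $P_i$ are quadratic forms in $\theta$ whose coefficients have bounded second moments. Thus $g_m$ lies in a fixed finite-dimensional space of real-analytic functions. The harmonic components of such functions decay geometrically, so $\mathbb E\sigma_L^2(g_m)\le Ce^{-cL}$.

**The gap.** Let $\kappa=2L^2$, and let $P_\theta$ be the Hermite truncation of $G_\theta$ at degree $\kappa$. By Proposition 1, for each $\theta$,
$$\mathbb E(G_\theta-P_\theta)^2\le C\kappa^{-2}\{\vartheta(\kappa)+\log^2m\}.$$
Along a great circle, the product rule and Lemma 3 give
$$
\mathbb E\Big|\frac{d^2}{dt^2}P_t(z(t),\tilde z(t))\Big|^2\le C\sum_{2\le k\le\kappa}k^2V_k(G_t)+C\,\mathbb E\big[|\nabla G_t|^2+|\nabla\partial_tG_t|^2+|\partial_t^2G_t|^2\big].
$$
Here $\partial_t$ acts with the scores held fixed, and $\nabla$ is the gradient in the scores.

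Let $z^*$ be one plus the largest absolute score. By (2) and Lemma 2, each of $|\nabla G_t|^2$, $|\nabla\partial_tG_t|^2$ and $|\partial_t^2G_t|$ is at most $C(z^*)^2D$. By (4), the last expectation in the display is at most $C\log^3m$.

The Laplacian at a point is the sum of the second derivatives along $d-1$ great circles. Apply (9) with $r=1$ to the truncation, and use Proposition 1 again:
$$
\mathbb E\,\sigma_L^2(f_m-g_m)\le\frac{C}{m^2L^4}\big\{L\sqrt{\log m}+\log^3m\big\}.
$$
If $L\ge\log^3m$, the second term in braces is dominated by the first. Otherwise, $m^{-2}\log^3m\le C_rL^{-r}$.

For Gaussian measures, both the factor $z^*$ and the term $\log^2m$ are absent. Then $\log^3m$ is replaced by $C(\log\log m)^2\le C\sqrt{\log m}$. ∎

### A.5 Lower Bound for Linear Rules

**Lemma 4** (Hermite functions on an interval). *For reals $1\le R\le\ell$, there is a set $\mathcal J$ of even integers in $[4\ell^2,C\ell^2]$ with the following property. If $e(s)=\big(h_{j-1}(s)\sqrt{\phi(s)/j}\big)_{j\in\mathcal J}$ and $M=\int_0^Re\,e^\top ds$, then $\|M\|_F^2\ge cR\ell^{-3}$. The constants are absolute.*

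*Proof.* The functions $h_i\sqrt\phi$ form an orthonormal eigenbasis of $\mathcal H=-\partial_s^2+s^2/4$ in $L_2(\mathbb R)$, with eigenvalues $i+1/2$. Fix $\Lambda\ge16$ and a nonzero $\chi\in C_c^\infty(0,1)$ such that $\|\chi''+\Lambda\chi\|\le\Lambda\|\chi\|/8$. A fixed bump multiplied by $\cos(\sqrt\Lambda s)$ has this property for large $\Lambda$.

Consider the span of the odd extensions of $\chi(\ell s-i)$, for $0\le i<\lfloor R\ell\rfloor$. These functions have disjoint supports in $[-R,R]$. Every $g$ in the span therefore satisfies
$$\|(\mathcal H-\Lambda\ell^2)g\|\le(\Lambda\ell^2/8+R^2/4)\|g\|\le\Lambda\ell^2\|g\|/4 .$$

Let $\mathcal J$ be the set of even $j$ with $|j-1/2-\Lambda\ell^2|\le\Lambda\ell^2/2$. Let $\Pi$ be the orthogonal projection on the span of $h_{j-1}\sqrt\phi$, $j\in\mathcal J$. The last display gives $\|\Pi g\|^2\ge\frac34\|g\|^2$. Hence $\mathbf 1_{[-R,R]}\Pi\mathbf 1_{[-R,R]}$ has at least $\lfloor R\ell\rfloor$ eigenvalues not smaller than $3/4$. The same then holds for $\Pi\mathbf 1_{[-R,R]}\Pi$, whose matrix is $(2\sqrt{jj'}M_{jj'})$. Thus $\|M\|_F^2\ge cR\ell/\ell^4$. ∎

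**Proposition 2** (Lower bound). *For all $m\ge3$ and $n\ge1$,*
$$e_{m,n}^2\ge c\,\min\{n^{1/(d-1)},\sqrt{\log m}\}\;m^{-2}\,n^{-1-3/(d-1)} .$$

*Proof.* Condition on the nodes and weights. We construct a centered statistic that is uncorrelated with every $f_m(\theta_i)$ but correlated with $\int f_m\,d\mathrm U$.

**Polynomials vanishing at the nodes.** Let $a$ be a vertex of the convex hull of the support of $\zeta$, and let $p_0=\mathbb P(\zeta=a)$. The set
$$O=\{u\in\mathbb S^{d-1}:\langle u,a-\zeta\rangle\ge0\text{ a.s.}\}$$
has positive measure. Let $\ell\ge1$ be the least integer with $N_\ell\,\mathrm U(O)\ge2n$. Then $N_\ell\asymp\ell^{d-1}\asymp n$.

Take an orthonormal basis $(b_p)$ of the even polynomials of degree at most $2\ell$ that vanish at $u(\theta_1),\dots,u(\theta_n)$. Put $b=\sum_pb_p^2$. By the addition formula, the squares of a full orthonormal basis sum to $N_\ell$. At most $n$ basis elements are missing from $(b_p)$, so
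$$\int_Ob\,d\mathrm U\ge N_\ell\,\mathrm U(O)-n\ge n. \tag{11}$$

**The statistic.** Apply Lemma 4 with $R=\min\{\ell,\sqrt{\log m}\}$. For $j\in\mathcal J$, let $\mathcal T_j$ be the operator on $L_2(\mathrm U)$ with kernel $\langle u,u'\rangle^j$. By the Funk–Hecke formula (Dai and Xu, 2013), its eigenvalue on harmonics of even degree $l\le j$ is
$$
\tau_{j,l}=\frac{\Gamma(d/2)\,j!}{2^j\,((j-l)/2)!\,\Gamma((j+l+d)/2)} .
$$
Thus $\tau_{j,0}\asymp j^{-(d-1)/2}$ and $\tau_{j,l+2}/\tau_{j,l}=(j-l)/(j+l+d)$. Since $4\ell^2\le j\le C\ell^2$, it follows that $\tau_{j,l}\ge c/n$ for all even $l\le2\ell$.

For an even polynomial $g$ of degree at most $2\ell$, define
$$(\mathcal V_jg)(\xi)=\int h_j(\langle u',\xi\rangle)\,(\mathcal T_j^{-1}g)(u')\,d\mathrm U(u').$$
This function belongs to the $j$-th Hermite component. The identity $\mathbb E[h_j(\langle u',\xi\rangle)\mid\langle u,\xi\rangle]=\langle u,u'\rangle^jh_j(\langle u,\xi\rangle)$ gives
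$$
\mathbb E[\mathcal V_jg\mid\langle u,\xi\rangle]=g(u)\,h_j(\langle u,\xi\rangle),\qquad\|\mathcal V_jg\|_2^2=\langle g,\mathcal T_j^{-1}g\rangle\le Cn\|g\|^2 . \tag{12}
$$
Set
$$
W(\xi,\xi')=\sum_{j,j'\in\mathcal J}M_{jj'}\sum_p\mathcal V_jb_p(\xi)\,\mathcal V_{j'}b_p(\xi'),\qquad
\mathcal W=\sum_{i<i'}\mathbf 1\{\zeta_i=\zeta_{i'}=a\}\,W(\xi_i,\xi_{i'}).
$$
Terms with different $(j,j')$ are orthogonal, and $\|\sum_pb_p\otimes b_p\|^2\le N_\ell$. So (12) gives $\|W\|_2^2\le Cn^3\|M\|_F^2$. The kernel $W$ is symmetric and centered in each variable. Hence
$$\mathbb E\mathcal W=0,\qquad\mathbb E\mathcal W^2\le Cm^2n^3\|M\|_F^2. \tag{13}$$

**Correlation with the integrand.** Fix $\theta$, put $u=u(\theta)$, and condition on $\zeta_1=\zeta_2=a$. Then $f_m(\theta)$ depends on $\xi_1,\xi_2$ only through $s_i=\langle u,\xi_i\rangle$. By (12),
$$\mathbb E[W(\xi_1,\xi_2)\mid s_1,s_2]=b(u)\sum_{j,j'}M_{jj'}h_j(s_1)h_{j'}(s_2).$$
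As in (8), $\partial_{s_1}\partial_{s_2}f_m$ is the measure $2m^{-1}\alpha(\theta)\Delta_{K(s)}\,ds$ on the diagonal. Here $K(s)$ is a rank at $\hat s=Z(u,\langle u,a\rangle+s)$. Gaussian integration by parts yields
$$
\mathbb E[\mathcal Wf_m(\theta)]=(m-1)p_0^2\,\alpha(\theta)\,b(u)\int\mathbb E[\Delta_{K(s)}]\,\phi(s)\,e(s)^\top Me(s)\,ds . \tag{14}
$$
This quantity vanishes at the nodes. It is nonnegative everywhere, because $M$ is positive semidefinite.

For $u\in O$ and $0\le s\le R$, Lemma 2 gives $|\hat s|\le\sqrt{\log m}+C$ and
$$\phi(\hat s)\le C\,\mathbb E\,\phi(s+\langle u,a-\zeta\rangle)\le C\phi(s).$$
By Lemma 1(c), $\mathbb E[\Delta_{K(s)}]\phi(s)\ge c/m$ on this range. Since $\int_0^Re^\top Me\,ds=\|M\|_F^2$, the right side of (14) is at least $c\,b(u)\|M\|_F^2$ for $u\in O$.

The Jacobian of $u(\cdot)$ is bounded, so (11) gives $\mathbb E[\mathcal W\int f_m\,d\mathrm U]\ge cn\|M\|_F^2$. On the other hand, $\mathcal W$ is orthogonal to the rule. By the Cauchy–Schwarz inequality and (13), the mean squared error is at least $c\|M\|_F^2/(m^2n)$. Lemma 4 completes the proof. ∎

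### A.6 Proofs of Theorems 1 and 2 and Corollary 1

We use Theorem 1 of Dolbeault and Cohen (2022). For any $N$-dimensional subspace of an $L_2$ space, it provides at most $CN$ random nodes and a weighted least-squares reconstruction $\hat f$, linear in the values of $f$ at those nodes. For every $f$, the error $\mathbb E\|f-\hat f\|^2$ is at most $C$ times the squared distance from $f$ to the subspace. The constants are universal.

**Proofs of Theorems 1 and 2.** Apply this result to the even polynomials of degree at most $2L$. If $n\ge C_1N_L$ with $C_1$ large enough, at least $n/2$ evaluations remain. Use them for a Monte Carlo estimate of $\int(f_m-\hat f_m)\,d\mathrm U$, and add $\int\hat f_m\,d\mathrm U$. This is a linear rule, so
$$e_{m,n}^2\le C\,n^{-1}\,\mathbb E\sigma_L^2(f_m)\qquad\text{whenever }n\ge C_1N_L. \tag{15}$$

Taking $n=\lceil C_1N_L\rceil$ in (15) and applying Proposition 2 gives the lower bound of Theorem 1.

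The lower bound of Theorem 2 is Proposition 2. For the upper bound, take the largest $L$ allowed in (15), so that $L\asymp n^{1/(d-1)}$, and apply Section A.4. If $n\ge m^\delta$ and $r$ is large enough, then $L^{-r}\le Cm^{-2}L^{-3}$. If $n\ge C(\log m)^{d-1}$ with $C$ large enough, then $e^{-cL}\le Cm^{-2}L^{-3}$. If no $L\ge1$ is allowed, then $n$ and $m$ are bounded and the zero rule suffices. ∎

**Proof of Corollary 1.** We follow Portier and Segers (2019), keeping track of the dependence on the integrand. Let $\varphi$ be an orthonormal basis of the even polynomials of degree at most $2L$, with $\varphi_1=1$. Then $|\varphi|^2=N_L$. Let $\Sigma$ be its empirical Gram matrix, let $\varepsilon$ be the residual of the $L_2(\mathrm U)$ projection of $f_m$, and put $v=n^{-1}\sum_i\varphi(\theta_i)\varepsilon(\theta_i)$.

The error of SHCV is the first coordinate of
$$\Sigma^{-1}v=v-(\Sigma-I)\Sigma^{-1}v .$$
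We have $\mathbb E\|\Sigma-I\|_F^2\le N_L^2/n\to0$, and the first row of $\Sigma-I$ has mean squared norm at most $N_L/n$. Moreover, $\mathbb Ev_1^2=\mathbb E\sigma_L^2(f_m)/n$ and $\mathbb E|v|^2=N_L\,\mathbb E\sigma_L^2(f_m)/n$. The error is therefore
$$O_{\mathbb P}\Big((1+N_L/\sqrt n)\sqrt{\mathbb E\sigma_L^2(f_m)/n}\Big),$$
and Theorem 1 applies. ∎

### A.7 Proof of Theorem 3

**Part (i).** By (3) and (10), $f_m$ is a quadratic form plus $\alpha\tilde\alpha D_\theta/m$. Here $D_\theta$ is $D$ evaluated at the scores $\langle\theta,\xi_i\rangle$ and $\langle\theta,\tilde\xi_i\rangle$. Mehler's formula gives
$$\mathbb E[D_\theta D_{\theta'}]=\sum_kV_k(D)\,\langle\theta,\theta'\rangle^k, \tag{16}$$
and $V_k(D)$ does not depend on $d$.

Expand $x^k=\sum_{l\le k}\pi_k(l)P_l(x)$ in the Gegenbauer polynomials of $\mathbb S^{d-1}$, normalized by $P_l(1)=1$. The kernel $\langle\theta,\theta'\rangle^k$ is positive semidefinite, so $\pi_k$ is a probability vector. By the addition formula,
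$$\mathbb E\,\sigma_L^2(D_\cdot)=\sum_kV_k(D)\,\pi_k\{l>2L\}. \tag{17}$$

Put $\kappa_l=l(l+d-2)/(d-1)$, so that $\kappa=\kappa_{2L}\ge2$. The Gegenbauer differential equation gives $P_l'(1)=\kappa_l$ and $P_l''(1)=\frac{d-1}{d+1}\kappa_l(\kappa_l-1)$. Differentiating the expansion at $x=1$ shows that, under $\pi_k$, the variable $\kappa_l$ has mean $k$ and second moment at most $3k^2$. The Markov and Paley–Zygmund inequalities then give
$$
\pi_k\{l>2L\}\le\min\{1,3k^2/\kappa^2\},\qquad \pi_k\{l>2L\}\ge1/12\quad\text{for }k\ge2\kappa .
$$
The terms $k\le1$ of (17) vanish. The upper bound thus follows from Proposition 1 in the affine case.

For the lower bound, apply Lemma 4 with $\ell=\sqrt\kappa$ and $R=\min\{\sqrt\kappa,\sqrt{\log m}\}$. By (8), the coefficients of $D$ on $h_j(z_1)h_{j'}(z_2)$, for $j,j'\in\mathcal J$, form the matrix
$$2\int\mathbb E[\Delta_{K(s)}]\,\phi(s)\,e(s)e(s)^\top ds .$$
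By Lemma 1(c), it dominates $cM/m$ in the positive semidefinite order. Its Frobenius norm is therefore at least $c\|M\|_F/m$. Summing over the $\binom m2$ pairs of coordinates gives $\sum_{k\ge2\kappa}V_k(D)\ge cR\kappa^{-3/2}$, which proves (i).

**Part (ii).** Now $f_m=D_\theta/m$. Define
$$\Lambda_j=\sqrt m\int(T(s)-s)\,h_{j-1}(s)\,\phi(s)\,ds,\qquad j\ge1 .$$
Since $\partial_{z_1}D=2(z_1-T(z_1))$, symmetry in the $2m$ coordinates gives
$$kV_k(D)=8\sum_{j=1}^kV_{k-j}(\Lambda_j). \tag{18}$$

We first show that
$$\|T(s)-s\|_4\le C\,(m\bar\Phi(s))^{-1/2}. \tag{19}$$
Put $v=\Phi(s)$. Then $T(s)=\Phi^{-1}(U_K)$, where $K-1\sim\mathrm{Bin}(m-1,v)$ is independent of $\tilde z$. Since $J(x)\ge cx(1-x)$,
$$|T(s)-s|\le C\Big|\log\frac{U_K}v\Big|+C\Big|\log\frac{1-U_K}{1-v}\Big| .$$
The variable $-\log U_k$ is a sum of independent exponentials with means $1/k,\dots,1/m$. Hence $\|\log((m+1)U_k/k)\|_4\le Ck^{-1/2}$. Also,
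$$\Big|\log\frac K{(m+1)v}\Big|\le\frac{|K-(m+1)v|}{\sqrt{K(m+1)v}},$$
while $\|K-(m+1)v\|_8\le C(1+mv)^{1/2}$ and $\|K^{-1/2}\|_8\le C(1+mv)^{-1/2}$. Together these give $\|\log(U_K/v)\|_4\le C(mv)^{-1/2}$. The other logarithm is symmetric, which proves (19).

Fix $s$. We have $K/m=v+O_{\mathbb P}(m^{-1/2})$. The Bahadur representation of sample quantiles at such levels (Ghosh, 1971) shows that
$$
\sqrt m\,\phi(s)(T(s)-s)-\frac1{\sqrt m}\Big\{\sum_{i\ge2}(\mathbf 1_{z_i<s}-v)-\sum_{i\ge1}(\mathbf 1_{\tilde z_i<s}-v)\Big\}
$$
tends to zero in probability. By (19), it is bounded in $L_4$, so it tends to zero in $L_2$. Its $L_2$ norm is also at most $Ce^{-s^2/8}$.

Integrate against $h_{j-1}(s)\,ds$, using $\int h_{j-1}(s)(\mathbf 1_{z<s}-\Phi(s))\,ds=-h_j(z)/\sqrt j$. Minkowski's inequality and dominated convergence give
$$
\Lambda_j-\frac1{\sqrt{jm}}\Big\{\sum_{i\ge1}h_j(\tilde z_i)-\sum_{i\ge2}h_j(z_i)\Big\}\longrightarrow0\quad\text{in }L_2 .
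$$
Thus $V_j(\Lambda_j)\to2/j$, and $V_i(\Lambda_j)\to0$ for $i\ne j$. By (18), $V_{2j}(D)\to8/j^2$, and $V_k(D)\to0$ for odd $k$.

Proposition 1 gives $\sum_{k>\kappa}V_k(D)\le C/\kappa$ uniformly in $m$. The sequence $(V_k(D))_{k\ge1}$ therefore converges in $\ell_1$, and (16) gives the limiting covariance.

Finally, $\pi_k$ is supported on $\{0,\dots,k\}$ and gives $\kappa_l$ the mean $k$. Since $\kappa_l\to l$ as $d\to\infty$, it follows that $\pi_k(k)\to1$. By (17), $m^2\,\mathbb E\sigma_L^2(f_m)\to8\sum_{j>L}j^{-2}$ for every $L\ge0$. This proves the last claim. ∎
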